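# INHERITANCE OF STRUCTURAL PROPERTIES IN DISCOUNTED DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

Smith and McCardle (2002) gave sufficient conditions for the value function of a Markov decision process to have a closed convex cone property. We give necessary and sufficient conditions for stationary infinite-horizon models with compact, state-dependent action sets, under continuity and growth assumptions. We call a property *inherited* if the value function has it at every admissible discount factor and for every reward in a given convex class, closed under adding state rewards that have the property. On a convex Euclidean state space, a property that is defined by the signs of derivatives of one order, and meets an interior point condition, is inherited if and only if the Bellman operators preserve it. It follows that, on a box, Smith and McCardle's hypothesis on the transitions is necessary for monotonicity, convexity, concavity, and supermodularity, with their usual joint extensions. On countable state spaces the hypothesis is not necessary, and we find the exact condition for every closed convex cone property.

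*Subject classifications:* Dynamic programming: Markov, infinite horizon; structure of value functions.

## 1. INTRODUCTION

Much of what is known about sequential decision models rests on the shape of their value functions. In inventory theory, for example, convexity of the cost-to-go leads to base-stock policies. Such shapes are almost always established by induction on the horizon, and Smith and McCardle (2002, Proposition 5) put the induction in a general form. Let P be a closed convex cone property of functions of the state, and let P* be a *joint extension* of P, a companion property of functions of action and state that yields P on maximizing over actions. They assume that

- (a) the rewards satisfy P*, and
- (b) the expected next-period value of every function satisfying P satisfies P*.

They conclude that the finite-horizon value functions, and their limit, satisfy P.

Suppose that (b) fails. Has only the method of proof failed, or has the conclusion failed too? The infinite-horizon value function is a single fixed point, and it could have the property even though the iterates leading to it do not. We answer the question when the conclusion is wanted for a whole class of rewards and for all discount factors. The answer depends on the state space. With discrete states, the induction misses some true results. With continuous states, and for a large class of properties, it misses none.

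In §2 we state our compactness, continuity, and growth assumptions and introduce three examples. In §3 we define *regular* and *differential* properties and state a cancellation result for the latter (Proposition 1), which is the technical core of the paper. In §4 we replace joint extensions by a matching of actions with lotteries, and in §5 we study the discount factor. The main result, Proposition 4 in §6, says that a differential property is inherited exactly when actions can be matched so that the rewards are ordered and the transitions are ordered on all test functions satisfying P. For a regular property, one need only use test functions for which the inequality in question binds. An approximate matching characterizes inheritance for every closed convex cone property on a countable space. We then deduce the necessity of (b) for the standard properties on a box. We also show that, in finite models, inheritance of monotonicity can be decided in polynomial time, while the same question at one fixed discount factor is coNP-hard.

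Most earlier work concerns sufficient conditions; see Stokey and Lucas (1989), Topkis (1998), Koole (2006), Light (2021), and Krishnamurthy (2023). Exact conditions are known for a single optimization. Chen et al. (2021) characterize the constraint sets that preserve supermodularity, and Dziewulski and Quah (2024) treat linear objectives. These results concern one step of a recursion, and do not say whether its fixed point can have a property that the step fails to preserve. Our lotteries resemble the probabilistic simulations of Segala and Lynch (1995) and the fractional polymorphisms of Cohen et al. (2006).

The closest ideas, apart from Smith and McCardle's, come from continuous time. Testing an inequality only where it binds is the classical criterion for invariance under a flow (Brezis 1970, Martin 1973). It appears in Schneider and Vidyasagar (1970) for matrices, in Massey (1987) for monotone chains, and in Ekström and Tysk (2007) for convexity of option prices. Our §5 adapts that theory, and the sufficiency half of our result for regular properties amounts to uniformization (Lippman 1975). To our knowledge, the cancellation result and the characterizations for controlled models in §6 are new.

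## 2. EXAMPLE APPLICATIONS

We first describe the model. The state space $X$ carries a weight function $w\ge 1$, and $\|u\|=\sup_x|u(x)|/w(x)$. Value functions lie in a Banach space $\mathcal V$ of one of two kinds.

1. *Discrete.* $X$ is countable, and $\mathcal V$ contains all functions of finite norm.
2. *Continuous.* $X\subseteq\mathbb R^n$ is closed and convex with nonempty interior. The weight is continuous and lies between two positive multiples of $1+|x|^p$, where $p>0$. The space $\mathcal V$ contains the continuous functions with $u(x)/w(x)\to0$ as $|x|\to\infty$.

A *box* is a continuous state space that is a product of intervals, bounded or not.

In state $x$, an action $a$ is chosen from a nonempty compact metric space $A(x)$, and the next state has distribution $\mu(a,x)$. Write $Mu(a,x)=\int u\,d\mu(a,x)$. We assume that $Mw\le\kappa w$ for some $\kappa\ge1$, and that $Mu$ is continuous in $a$ for each $u\in\mathcal V$. Given a reward $r$, define

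$$T_ru(x)=\max_{a\in A(x)}\{r(a,x)+Mu(a,x)\}.$$

A reward is *admissible* if it is continuous in $a$, the norm $\|r\|=\sup_{a,x}|r(a,x)|/w(x)$ is finite, and $T_r$ maps $\mathcal V$ into itself. A discount factor is *admissible* if $0<\delta<1/\kappa$.¹

The operator $T_r$ is increasing, is convex in $u$ at each state, and has Lipschitz constant $\kappa$. The finite-horizon value functions are

$$v_k^*=T_r(\delta v_{k-1}^*),\qquad v_0^*=0. \tag{1}$$

They converge to the infinite-horizon value function $v^*$, the unique solution in $\mathcal V$ of $v=T_r(\delta v)$.

### 2.1. Goodwill Model

A firm's goodwill $x\in\{0,1,2,\dots\}$ moves by at most one level per period. At each level the firm has finitely many marketing plans, with bounded profits $r_0(a,x)$ and arbitrary probabilities of moving up or down. The plans available at different levels need not be related. We will see that $v^*$ is increasing whenever $\max_a r_0(a,x)$ is.

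### 2.2. Four-State Model

This model has states $0,1,2,3$ and no decisions. State 0 moves to 1 or 2, and state 1 moves to 0 or 3, with equal probabilities. State 2 moves to 3, and state 3 moves to 2. With the increasing reward $r=(0,0,0,1)$, we have $v_3^*(0)=3\delta^2/4$ and $v_3^*(1)=\delta/2$. Thus $v_3^*$ is not increasing when $\delta>2/3$. Even so, $v^*$ will prove to be increasing for every increasing reward and every $\delta$.

### 2.3. Inventory Model with Deterioration

A firm holds stocks $x\in\mathbb R^n$ and chooses orders $a$ from a compact convex set. Next period's stock is $G(a,x)-\tilde z$. The continuous function $G$ describes deterioration and yield, and grows at most linearly. The demand $\tilde z$ is independent of $(a,x)$ and has a finite moment of order $p>2$. We will see that $v^*$ is concave for all jointly concave rewards and all admissible $\delta$ only if $G$ is affine.

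## 3. REGULAR AND DIFFERENTIAL PROPERTIES

### 3.1. Definitions

Following Smith and McCardle, we call P a *C3 property* if the functions satisfying it form a convex cone that is closed under the topology of pointwise convergence. By their Proposition 1, such a property can be represented by inequalities

$$\ell_\alpha(u)\equiv\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma u(x_\gamma)-\sum_{\beta\in B_\alpha}\lambda_\beta u(x_\beta)\ge0,\qquad\alpha\in\mathscr A, \tag{2}$$

with finite index sets and positive weights. Fix a representation. Let $U$ be the set of functions in $\mathcal V$ satisfying P, and let $U_\alpha=\{u\in U:\ell_\alpha(u)=0\}$.

**Definition 1.** A *reward class* is a nonempty convex set $\mathcal R$ of admissible rewards such that $r+u\in\mathcal R$ whenever $r\in\mathcal R$ and $u\in U$. Property P is *inherited at $\delta$* if $v^*\in U$ for every $r\in\mathcal R$. It is *inherited* if this holds at every admissible $\delta$.

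The smallest class containing a given reward $r_0$ is $r_0+U$. A larger example, when P is concavity, is the class of all admissible jointly concave rewards.

### 3.2. Regular Properties

Let $\Lambda_\alpha$ denote the sum of all the weights in inequality $\alpha$.

**Definition 2.** P, with its representation, is *regular* with constant $c$ if, for each $\alpha$ and each $u\in U$, some $u'\in U_\alpha$ satisfies

$$\Lambda_\alpha\sup_x|u(x)-u'(x)|\le c\,\ell_\alpha(u).$$

In words, the slack in any one inequality can be removed by a proportionate change in the function. Here are the main examples.

1. *Finite systems.* If $X$ and $\mathscr A$ are finite, P is regular. This follows from Hoffman's (1952) theorem that the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation.

2. *Increasing.* For any partial order we may take $c=1$. Given the inequality $u(x)\le u(y)$, let
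$$u'=u-\operatorname{median}\{u(x),u,u(y)\}+\tfrac12(u(x)+u(y)).$$
This is an increasing transformation of $u$, takes equal values at $x$ and $y$, and differs from $u$ by at most $\ell_\alpha(u)/2$.

3. *Convex or concave on an integer interval.* Represent convexity by second differences. For the second difference centered at $x$, take $u'=u+\ell_\alpha(u)(\frac12\mathbf 1_{\{x\}}-\frac14)$. This gives $c=1$. Concavity follows by changing signs.

4. *Supermodular on a product of integer intervals.* Represent supermodularity by unit squares. Then $c=4$ works in every dimension. It suffices to treat the square in coordinates 1 and 2 with lowest corner 0. Write $y=(y_1,y_2,y')$, and put $I_+=\mathbf 1\{y'\ge0\}$, $I_-=\mathbf 1\{y'\le0\}$, and $I=\max\{I_+,I_-\}$. All three are supermodular in $y'$. Define
$$\varphi(y)=\begin{cases}I_++I/2&\text{if }y_1,y_2\ge1,\\ I_-+I/2&\text{if }y_1,y_2\le0,\\ I_++I_-&\text{otherwise.}\end{cases}$$
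A unit difference of $\varphi$ in $y_1$ or $y_2$ is $0$, $I/2-I_-$, or $I_+-I/2$, and each of these is increasing in $y'$. The mixed difference in $(y_1,y_2)$ is $-1$ at the origin and zero elsewhere. Since $0\le\varphi\le2$, we may take $u'=u+\ell_\alpha(u)(\varphi-1)$.

### 3.3. Differential Properties

Now consider the continuous setting, and write $\Delta_du(x)=u(x+d)-u(x)$. Let $\mathcal D$ be a nonempty set of $m$-tuples $d=(d_1,\dots,d_m)$ of nonzero vectors, where $1\le m<p$. Let $K$ be the cone of symmetric $m$-linear forms $H$ with $H(d)\ge0$ for all $d\in\mathcal D$.

**Definition 3.** P is a *differential property* in either of two cases.

(i) The cone $K$ has nonempty interior, and P requires $\Delta_{td_1}\cdots\Delta_{td_m}u(x)\ge0$ whenever $d\in\mathcal D$, $t>0$, and the points involved lie in $X$.

(ii) $X$ is a box, $p>2$, and P requires $u$ to be increasing and also to satisfy one of convexity and concavity, one of supermodularity and submodularity, or one from each pair.

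Case (i) includes the following properties. We assume $n\ge2$ whenever supermodularity or submodularity is involved.

1. *Increasing.* Here $m=1$ and $\mathcal D$ contains the nonzero nonnegative vectors.
2. *Convex or concave.* $\mathcal D$ contains all pairs $(e,e)$, or all pairs $(e,-e)$, with $e\ne0$.
3. *Supermodular on a box.* $\mathcal D$ contains the pairs of unit vectors $(e_i,e_j)$ with $i\ne j$. Allowing $i=j$ gives directional convexity.
4. *Intersections.* Properties of the same order may be combined as long as $K$ keeps an interior point, as it does for "concave and supermodular."

A sum of two functions can be convex without both being convex. The next result shows that a summand can nevertheless be cancelled when the other summand depends on it as a Bellman operator does.

**Proposition 1.** *Let P be a differential property. Let $S:\mathcal V\to\mathcal V$ be increasing and Lipschitz, with $Su(x)$ convex in $u$ for each $x$. If $u+Su\in U$ for all $u\in U$, then $Su\in U$ for all $u\in U$.*

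The proof is in the appendix. The idea is to press a narrow dent into $u$. The dent can only lower $Su$, and to leading order it leaves $Su$ unchanged at nearby points outside the dent. If it is well placed, it therefore uses up slack in $u$ without repairing any violation in $Su$. Because the dent also disturbs the other derivatives of $u$, we control them with a barrier function on $K$.

## 4. PROPERTIES PRESERVED IN ONE PERIOD

Fix an inequality $\alpha$. Let $\mathbf a=\{a_\beta\}$ be feasible actions at the states $x_\beta$, and let $\mathbf q=\{q_\gamma\}$ be lotteries, that is, probability measures on the sets $A(x_\gamma)$. Write $f(q,x)$ and $\mu(q,x)$ for averages under a lottery, and set

$$\Phi(\mathbf a,\mathbf q;f)=\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma f(q_\gamma,x_\gamma)-\sum_{\beta\in B_\alpha}\lambda_\beta f(a_\beta,x_\beta).$$

For measures, $\nu\precsim_W\nu'$ means that $\int u\,d\nu\le\int u\,d\nu'$ for all $u\in W$.

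**Definition 4.** Inequality $\alpha$ is *matched on $W$* if for every $\mathbf a$ there is a $\mathbf q$ such that

$$\Phi(\mathbf a,\mathbf q;r)\ge0\quad\text{for all }r\in\mathcal R, \tag{3}$$

$$\sum_{\beta\in B_\alpha}\lambda_\beta\,\mu(a_\beta,x_\beta)\precsim_W\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma\,\mu(q_\gamma,x_\gamma). \tag{4}$$

The model has *full matching* if every $\alpha$ is matched on $U$. It has *boundary matching* if every $\alpha$ is matched on $U_\alpha$.

**Proposition 2.** *Let $W\subseteq\mathcal V$ be a convex cone containing 0. Inequality $\alpha$ is matched on $W$ if and only if $\ell_\alpha(T_ru)\ge0$ for all $r\in\mathcal R$ and $u\in W$. In particular, full matching holds if and only if $T_rU\subseteq U$ for all $r\in\mathcal R$.*

**Proof.** We have $\ell_\alpha(T_ru)=\min_{\mathbf a}\max_{\mathbf q}\Phi(\mathbf a,\mathbf q;r+Mu)$. By Fan's (1953) minimax theorem, a maximum over a compact convex set and an infimum over a convex set may be interchanged if the function is continuous and concave in the first variable and convex in the second. The lotteries form a weakly compact convex set. Hence the stated inequalities hold if and only if, for each $\mathbf a$, a single $\mathbf q$ satisfies

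$$\Phi(\mathbf a,\mathbf q;r)+\Phi(\mathbf a,\mathbf q;Mu)\ge0\quad\text{for all }(r,u)\in\mathcal R\times W.$$

Taking $u=0$ gives (3), and scaling $u$ without bound gives (4). Conversely, (3) and (4) add up to this inequality. □

Smith and McCardle's hypotheses give $T_rU\subseteq U$, so they imply full matching for the class $r+U$. In their examples the lotteries are degenerate, but this cannot always be arranged. Let P be monotonicity on $\{0,1\}$. Suppose the only action in state 0 pays 1 and leads to each state with probability $1/2$. In state 1, one action pays 2 and leads to 0, and the other pays 0 and leads to 1. An even lottery over these two matches the action in state 0, while neither does so alone.

## 5. THE ROLE OF THE DISCOUNT FACTOR

We next relate the fixed point to the one-period operator. For $r\in\mathcal R$ and admissible $\delta$, let $J_\delta u$ be the unique solution of

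$$z=u+\delta T_rz. \tag{5}$$

Then $J_\delta u/\delta$ is the value function for the reward $r+u/\delta$. So P is inherited at $\delta$ if and only if $J_\delta U\subseteq U$ for every $r\in\mathcal R$.

The map $J_\delta$ has Lipschitz constant $1/(1-\delta\kappa)$. It is increasing and pointwise convex, because the successive approximations to (5), started at $u$, have these features. Also, $\|z-u\|\le\delta\|T_ru\|+\delta\kappa\|z-u\|$, so

$$\|J_\delta u-u\|\le\frac{\delta\|T_ru\|}{1-\delta\kappa}. \tag{6}$$

Put $\varepsilon_c(r,u)=2\kappa(\|r\|+\kappa\|u\|)/c$. The following is a version of the invariance results cited in §1. Its first part uses the resolvent identity of Crandall and Liggett (1971).

**Proposition 3.** *Let P be a C3 property.*

*(a) If P is inherited at $\delta$, it is inherited at every larger admissible discount factor.*

*(b) P is inherited if and only if*

$$\operatorname{dist}(cu+T_ru,\,U)\le\varepsilon_c(r,u)\quad\text{for all }r\in\mathcal R,\ u\in U \tag{7}$$

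*holds for every $c\ge2\kappa$. It suffices that (7) hold for all large $c$.*

**Proof.** (a) Let $\delta<\delta'<1/\kappa$, $\theta=\delta/\delta'$, and $u\in U$. The map $y\mapsto J_\delta(\theta u+(1-\theta)y)$ sends the closed set $U$ into itself. It has Lipschitz constant $(1-\theta)/(1-\delta\kappa)<1$. Its fixed point lies in $U$ and solves $y=u+\delta'T_ry$.

(b) Suppose P is inherited, and take $\delta=1/c$. Then $cJ_\delta u=cu+T_rJ_\delta u$ lies in $U$. By (6), its distance from $cu+T_ru$ is at most $\kappa\|T_ru\|/(c-\kappa)\le\varepsilon_c(r,u)$.

Conversely, let $u\in U$ and $z=J_\delta u$, so that $(1+\delta c)z=u+\delta(cz+T_rz)$. Distance to a convex cone is sublinear. Therefore, for each $y\in U$,

$$(1+\delta c)\operatorname{dist}(z,U)\le\delta(c+\kappa)\|z-y\|+\delta\varepsilon_c(r,y).$$

Let $\|z-y\|$ tend to $\operatorname{dist}(z,U)$, which is at most $\|z\|$. This gives

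$$(1-\delta\kappa)\operatorname{dist}(z,U)\le2\delta\kappa(\|r\|+2\kappa\|z\|)/c.$$

Letting $c\to\infty$ shows that $z\in U$. □

Part (a) gives each model a threshold discount factor, and every $\theta\in(0,1)$ occurs as a threshold. Take states $0,1,2,3$, a single action, and the class of increasing rewards. Write $D_iu=u(i)-u(i-1)$. Let $\mu(0)$ be uniform, and define the remaining transition probabilities by

$$D_1Mu=\epsilon D_2u-\theta\epsilon^2D_3u,\qquad D_2Mu=\epsilon D_3u,\qquad D_3Mu=0,$$

with $\epsilon=1/10$. Then $D_2v^*$ and $D_3v^*$ are nonnegative, and

$$D_1v^*=D_1r+\delta\epsilon D_2r+\delta\epsilon^2(\delta-\theta)D_3r.$$

Monotonicity is thus inherited exactly at $\delta\ge\theta$. The same holds on $X=[0,3]$ if $\mu$ is interpolated linearly, because $Mv^*$ is then piecewise linear with increments $(D_iv^*-D_ir)/\delta$. So inheritance at a single discount factor does not imply inheritance, in either setting.

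## 6. CHARACTERIZING INHERITED PROPERTIES

### 6.1. Necessary and Sufficient Conditions

One more condition is needed to cover properties that are not regular. Let $w_\alpha=\sum_\beta\lambda_\beta w(x_\beta)+\sum_\gamma\lambda_\gamma w(x_\gamma)$. The model has *approximate matching* if, for every inequality of the form (2) implied by P, every $c\ge2\kappa$, and every $\mathbf a$, some $\mathbf q$ satisfies

$$\Phi(\mathbf a,\mathbf q;r+Mu)+c\,\ell_\alpha(u)+\varepsilon_c(r,u)\,w_\alpha\ge0\quad\text{for all }r\in\mathcal R,\ u\in U.$$

**Proposition 4.** *In the model of §2, let P be a C3 property and $\mathcal R$ a reward class.*

*(a) Full matching implies that P is inherited, and inheritance implies boundary matching.*

*(b) If P is differential, it is inherited if and only if the model has full matching.*

*(c) If P is regular, it is inherited if and only if the model has boundary matching.*

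*(d) In the discrete setting, P is inherited if and only if the model has approximate matching.*

**Proof.** (a) Under full matching, Proposition 2 shows that every iterate in (1) lies in $U$, and hence so does the limit. If P is inherited and $u\in U_\alpha$, then

$$0\le\ell_\alpha(J_\delta u)=\delta\,\ell_\alpha(T_rJ_\delta u).$$

Divide by $\delta$ and let $\delta\to0$. By (6), $\ell_\alpha(T_ru)\ge0$, and Proposition 2 gives boundary matching.

(b) Suppose P is inherited. The operator $S=\delta T_rJ_\delta$ is increasing, Lipschitz, and pointwise convex. For $u\in U$ we have $u+Su=J_\delta u\in U$. Proposition 1 therefore gives $T_rJ_\delta u\in U$. Letting $\delta\to0$ gives $T_ru\in U$, which is full matching by Proposition 2. The converse is in (a).

(c) Suppose boundary matching holds. Given $u\in U$ and $\alpha$, choose $u'$ as in Definition 2. The transitions are probability measures, so $|T_ru-T_ru'|\le\sup|u-u'|$. Hence

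$$\ell_\alpha(T_ru)\ge\ell_\alpha(T_ru')-\Lambda_\alpha\sup|u-u'|\ge-c\,\ell_\alpha(u).$$

Thus $c'u+T_ru\in U$ for all $c'\ge c$, and Proposition 3(b) applies. The converse is in (a).

(d) The terms added to $\Phi$ in approximate matching are convex in $(r,u)$. The minimax argument of Proposition 2 therefore shows that approximate matching is equivalent to

$$\ell_\alpha(cu+T_ru)\ge-\varepsilon_c(r,u)\,w_\alpha \tag{8}$$

for all $c\ge2\kappa$, $r\in\mathcal R$, $u\in U$, and all inequalities implied by P. Clearly (7) implies (8).

If (7) fails, the closed ball of radius $\varepsilon_c(r,u)$ about $cu+T_ru$ contains no function satisfying P. This ball is a product of compact intervals, so it is compact in the topology of pointwise convergence. By strict separation, some continuous linear functional is negative on the ball and nonnegative on all functions satisfying P. Such a functional is a finite combination of evaluations at distinct points, so it is some $\ell_\alpha$. Its maximum over the ball is $\ell_\alpha(cu+T_ru)+\varepsilon_c(r,u)w_\alpha$, and so (8) fails. Proposition 3(b) completes the proof. □

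By (b), if a differential property is inherited, then all the finite-horizon value functions have it as well. Nothing like the four-state model can occur for these properties.

The proof of (c) shows that an inherited regular property is preserved by the recursion once the state is frozen in each period with probability $c/(1+c)$. Uniformization is therefore a complete method for these properties, and the amount needed does not depend on the model. In the examples of §3.2, probability $1/2$ suffices for monotonicity, convexity, and concavity, and $4/5$ suffices for supermodularity.

The interior point condition in Definition 3 cannot be dropped. On $[-1,1]^2$, let P require $u$ to be supermodular and affine in each coordinate. Take $\mathcal R=U$ and the uncontrolled transition $(x_1,x_2)\mapsto(-x_1,x_2)$. Then $u+T_ru\in U$ for $u\in U$, so P is inherited. But $M$ sends $x_1x_2$ to its negative, so full matching fails.

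### 6.2. Necessity of the Joint Extension Condition

When the reward class is large, it determines the matching, and we recover Smith and McCardle's hypothesis itself. Let $X$ be a box and $p>2$. Let $A(x)=A$ be a compact subset of a Euclidean space, and suppose $Mu$ is jointly continuous for each $u\in\mathcal V$. Consider these pairs.

1. P is *increasing* or *convex*, and P* requires P for each fixed action.
2. $A$ is convex, P is *concave*, and P* is joint concavity.
3. $A$ is a product of intervals, P is *supermodular*, and P* is joint supermodularity.

In each case we may also add "increasing in $x$" to both P and P*. Let $\mathcal R$ consist of the continuous rewards that satisfy P* and have $\max_a|r(a,\cdot)|\in\mathcal V$. This is a reward class.²

**Proposition 5.** *For each of these pairs, P is inherited if and only if $Mu$ satisfies P\* for every $u\in U$.*

**Proof.** Sufficiency is Smith and McCardle's theorem. Suppose P is inherited. By Proposition 4(b) the model has full matching. By Proposition 2 this does not depend on the representation, so we may use the usual inequalities for P.

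Fix such an inequality and actions $\mathbf a$, and define $Z\subseteq A\times X$ as follows.

- For a monotonicity or convexity inequality, $\mathbf a$ is a single action $a$, and $Z=\{a\}\times X$.
- For a concavity inequality, $Z$ is the segment joining $(a_1,x_1)$ and $(a_2,x_2)$.
- For a supermodularity inequality, $Z$ consists of these two points, their meet, and their join.

Let $r$ be minus the $\ell^1$ distance to $Z$. In the first case $r$ is a separable concave function of the action alone, and satisfies every P* on our list. In the second it is jointly concave. In the third it is jointly supermodular, because $-|z-z'|_1$ is supermodular in $(z,z')$ and maximizing over a sublattice preserves supermodularity (Topkis 1998, Theorem 2.7.6). If monotonicity is also required in the last two cases, add $\sum_ix_i$ to $r$; this term cancels in (3).

The distance is zero at each $(a_\beta,x_\beta)$. So (3) forces each $q_\gamma$ to be concentrated on $\{a:(a,x_\gamma)\in Z\}$. This set consists of the one action prescribed by P*, provided that $x_1\ne x_2$ in the second case and that $x_1,x_2$ are unordered in the third. Then (4) says that $Mu$ satisfies the corresponding inequality of P*.

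Continuity supplies the remaining inequalities. This is immediate for concavity. Supermodularity on a product of intervals need only be checked at unordered pairs that differ in two coordinates. The states in such a pair are either unordered or differ in at most one coordinate. In the latter case they are limits of unordered states, since $n\ge2$. □

### 6.3. Checking the Conditions

In finite models, asking about all discount factors is computationally easier than asking about one, unless P = NP.

**Proposition 6.** *Consider models with finitely many states and actions, rational data, $w=\kappa=1$, and $\mathcal R=r_0+U$.*

*(a) If P is given by a finite list of inequalities (2), with $|B_\alpha|$ bounded by a fixed constant, then inheritance can be decided in polynomial time.*

*(b) For each fixed rational $\delta\in(0,1)$, deciding inheritance at $\delta$ is coNP-hard, even when $r_0=0$ and P is monotonicity in a given partial order.*

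Part (a) covers all four standard properties, for which $|B_\alpha|\le2$. The proof is in the appendix.

### 6.4. Example Applications

**Goodwill.** Represent monotonicity by the inequalities $u(x)\le u(x+1)$. If one of these binds, every state reachable from $x$ has value at most $u(x)$, and every state reachable from $x+1$ has value at least $u(x)$. Thus (4) holds on $U_\alpha$ for all choices of actions, and only (3) remains. By Proposition 4(c), monotonicity is inherited for the class $r_0+U$ if and only if $\max_ar_0(a,x)$ is increasing.

**Four States.** Writing $u_i=u(i)$, we have

$$Mu=\left(\tfrac12(u_1+u_2),\ \tfrac12(u_0+u_3),\ u_3,\ u_2\right).$$

If $u$ is increasing and $u_i=u_{i+1}$, then $Mu(i)\le Mu(i+1)$. So boundary matching holds for the class of increasing rewards, and monotonicity is inherited.

**Inventory with Deterioration.** Apply Proposition 5 with the test functions $u(y)=\pm y_i$. If concavity is inherited, each $G_i$ is both concave and convex, so $G$ is affine. Using only $u(y)=y_i$ shows that, if "increasing and concave" is inherited, each $G_i$ is jointly concave and increasing in $x$. Both conditions are also sufficient, by the composition rules for concave functions.

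## 7. SUMMARY

We have characterized when a discounted dynamic program passes a property to its value function for all rewards in a class and all admissible discount factors. For differential properties on a continuous state space, this happens only when induction on the horizon succeeds. For regular properties, it happens exactly when each defining inequality is preserved at the functions where it binds. An approximate form of that test covers all C3 properties on countable spaces. For properties on continuous spaces that are neither regular nor differential, we have the operator criterion (7) but no exact matching condition.

## APPENDIX

**Proof of Proposition 1.** Let $\Omega$ and $K^\circ$ be the interiors of $X$ and $K$. In case (ii) of Definition 3, take $m=2$ and let $\mathcal D$ and $K$ describe the second-order part of P.

For continuous $u$, the difference inequalities in Definition 3 are equivalent to $\partial_{d_1}\cdots\partial_{d_m}u\ge0$ on $\Omega$, in the sense of distributions, for all $d\in\mathcal D$. One direction follows by dividing by $t^m$ and letting $t\to0$. For the other, mollify, write each difference as an integral of the derivative, and extend to the boundary by continuity.

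*Step 1: Approximation and supporting measures.* Call $u\in\mathcal V$ *strict* if it is smooth on $\Omega$ and $D^mu(x)\in K^\circ$ there. In case (ii), require also that its first partial derivatives be positive on $\Omega$. Strict functions belong to $U$.

In case (i), $H(x,\dots,x)$ is strict for any $H\in K^\circ$. In case (ii), put $\phi(t)=\sqrt{1+t^2}$. Then

$$s_1\sum_i\phi(x_i)+s_1\sum_{i<j}\phi(x_i+s_1s_2x_j)+(n+1)\sum_ix_i$$

is strict for suitable signs $s_1,s_2\in\{-1,1\}$. Indeed, its Hessian is definite with sign $s_1$, and the off-diagonal entries have sign $s_2$.

Given $u\in U$ and a smooth probability density $\pi$ with compact support in $\Omega$, set

$$u^\tau(x)=\int u((1-\tau)x+\tau y)\,\pi(y)\,dy,\qquad 0<\tau<1.$$

This function is smooth, lies in $U$, and has gradient bounded by a multiple of $w$. As $\tau\to0$, it tends to $u$ locally uniformly. Since $u^\tau/w$ vanishes at infinity uniformly in $\tau$, it also converges in norm. Adding a small multiple of a strict function makes it strict. Thus strict functions are dense in $U$.

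For $u\in\mathcal V$ and $z\in X$, the continuous convex functional $u'\mapsto Su'(z)$ has a subgradient at $u$. The subgradient is positive because $S$ is increasing. By the Riesz representation theorem it is a measure $\nu_z\ge0$ with $\int w\,d\nu_z<\infty$, and

$$Su(z)-Su'(z)\le\int(u-u')\,d\nu_z\quad\text{for all }u'\in\mathcal V. \tag{A1}$$

*Step 2: A barrier.* Fix $d\in\mathcal D$, and put $L=\partial_{d_1}\cdots\partial_{d_m}$ and $L^*=(-1)^mL$. The hypothesis gives

$$L(Su)\ge-Lu\quad\text{for }u\in U. \tag{A2}$$

Like every open set, $K^\circ$ carries a smooth function $b\ge0$ with compact sublevel sets. The vectors $d_i$ are nonzero, so $K$ is not the whole space and $0\notin K^\circ$. For $\epsilon>0$, define

$$\psi(H)=\epsilon\left(|H|^2+b(H/|H|)\right),\qquad H\in K^\circ.$$

Its radial derivative is $\psi'(H)H=2\epsilon|H|^2>0$.

Let $\sigma$ be the least nonnegative number such that

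$$L(Su)+\psi(D^mu)+\sigma\ge0\quad\text{on }\Omega\text{, for every strict }u. \tag{A3}$$

It exists by (A2), because $H(d)-\psi(H)$ is bounded above. We will show that $\sigma=0$. Suppose instead that $\sigma>0$, and let

$$C=\{H\in K^\circ:H(d)-\psi(H)\ge\sigma/2\}.$$

On $C$, the norm $|H|$ is bounded above and away from zero, and $b(H/|H|)$ is bounded. Hence $C$ is a compact subset of $K^\circ$.

*Step 3: Choosing a dent.* Fix $H_0\in C$, and note that $H_0(d)>0$. Choose a smooth probability density $\omega$, supported in the unit ball, that equals

$$s\left(1+(-1)^mH_0(y,\dots,y)/m!\right)$$

on a small ball $B$ about the origin, for some $s>0$. On $B$ we have $(-1)^mD^m\omega=sH_0$, and therefore $L^*\omega>0$.

Choose a smooth nonzero function $g$, supported in $B$, with $0\le g\le1$. Then

$$g(y)=0\quad\text{whenever }L^*\omega(y)<0. \tag{A4}$$

Integration by parts gives $\int\omega\,D^mg=s(\int g)H_0$. Consequently,

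$$\frac{d}{dt}\bigg|_{t=0}\int\omega\,\psi(H_0-tD^mg)=-s\Big(\int g\Big)\psi'(H_0)H_0<0.$$

We can therefore find $t>0$, $\eta>0$, and an open neighborhood $N$ of $H_0$ with two features. First, the forms $H-tD^mg(y)$, for $H\in N$ and $y\in\mathbb R^n$, lie in a compact subset of $K^\circ$. Second,

$$\int\omega(y)\,\psi(H-tD^mg(y))\,dy\le\psi(H)-\eta\quad\text{for }H\in N. \tag{A5}$$

None of these choices depends on a function $u$.

*Step 4: A local improvement.* Let $u$ be strict, and let $O=\{x\in\Omega:D^mu(x)\in N\}$. We claim that

$$L(Su)+\psi(D^mu)+\sigma-\eta\ge0\quad\text{on }O. \tag{A6}$$

Let $\zeta\ge0$ be smooth with compact support in $O$. We use rescaled perturbations, a device familiar from Morrey (1952). For $x\in\operatorname{supp}\zeta$, put

$$u_{x,h}(z)=u(z)-th^mg((z-x)/h).$$

These functions are strict for all small $h$, uniformly in $x$. In case (ii), this uses the fact that the gradient changes by $O(h)$, and only within a fixed compact subset of $\Omega$.

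For $|y|\le1$, define

$$e_h(x,y)=h^{-m}(Su-Su_{x,h})(x+hy).$$

Because $S$ is increasing and Lipschitz, $e_h$ is nonnegative, continuous, and bounded uniformly in $h$.

Apply (A3) to $u_{x,h}$ with the test function $h^{-n}\omega((\cdot-x)/h)$. Writing $(L^*\omega)^-=\max\{-L^*\omega,0\}$ and using $e_h\ge0$, we get

$$\begin{aligned}0\le{}&h^{-m}\int Su(x+hy)\,L^*\omega(y)\,dy+\int e_h(x,y)\,(L^*\omega)^-(y)\,dy\\&+\int\omega(y)\,\psi\big(D^mu(x+hy)-tD^mg(y)\big)\,dy+\sigma.\end{aligned}$$

Multiply by $\zeta(x)$, integrate over $x$, and let $h\to0$.

The first term equals $\int Su\cdot\big((L^*\zeta)*\omega_h\big)$, where $\omega_h=h^{-n}\omega(\cdot/h)$. It tends to $\int Su\,L^*\zeta$. By (A5), the limit of the third term is at most $\int\zeta\,(\psi(D^mu)-\eta)$.

For the second term, fix $y$ with $L^*\omega(y)<0$ and substitute $z=x+hy$. The integrand becomes $\zeta(z-hy)\,e_h(z-hy,y)$, taken as zero where $\zeta$ vanishes. By (A1),

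$$e_h(z-hy,y)\le t\int g\big(y+(\xi-z)/h\big)\,\nu_z(d\xi).$$

At $\xi=z$, the function under this integral is $g(y)$, which is zero by (A4). At any other $\xi$, it is zero once $h$ is small. Since $\nu_z$ is finite and does not depend on $h$, the bound tends to zero for each $z$. Bounded convergence in $(z,y)$ now shows that the second term tends to zero. This proves (A6).

*Step 5: Conclusion for the highest order.* Cover $C$ by finitely many neighborhoods $N$ from Step 3. Let $\eta_0$ be the minimum of $\sigma/2$ and their numbers $\eta$. For any strict $u$, the inequality

$$L(Su)+\psi(D^mu)+\sigma-\eta_0\ge0$$

holds on each of the corresponding sets $O$, by (A6). It holds on the open set $\{x\in\Omega:D^mu(x)\notin C\}$ by (A2). These sets cover $\Omega$, so a partition of unity shows that it holds throughout $\Omega$. This contradicts the minimality of $\sigma$.

Thus $\sigma=0$ for every $\epsilon$. Letting $\epsilon\to0$ in (A3) gives $L(Su)\ge0$ for strict $u$. Density and the continuity of $S$ extend this to all $u\in U$. Since $d$ was arbitrary, case (i) is proved, along with the second-order part of case (ii).

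*Step 6: Monotonicity in case (ii).* Fix a coordinate $i$, with range $X_i$. Supermodularity and submodularity survive increasing transformations of a coordinate.

Suppose P includes convexity. For $u\in U$ and $t$ interior to $X_i$, let $u_t(y)=u(\max\{y_i,t\},y_{-i})$, which lies in $U$. On $y_i\le t$, the function $u_t$ is constant in $y_i$ and $u_t+Su_t$ is increasing. So $Su_t$ is increasing in $y_i$ there. By Step 5 it is convex, and hence increasing in $y_i$ everywhere. As $t\downarrow\inf X_i$, we have $u_t\to u$ in norm, for the reason given in Step 1. Therefore $Su$ is increasing in $y_i$. If P includes concavity, argue in the same way with $\min\{y_i,t\}$ and $t\uparrow\sup X_i$.

Suppose P includes neither. By Step 1, we may assume that $u\in U$ is smooth with gradient bounded by a multiple of $w$. Fix $x\in\Omega$. Let $\chi_h$ be the continuous function that is the identity outside $(x_i,x_i+2h)$, is constant on $[x_i,x_i+h]$, and is affine on $[x_i+h,x_i+2h]$. For small $h$, the function $u_h(y)=u(\chi_h(y_i),y_{-i})$ lies in $U$, and

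$$0\le u(y)-u_h(y)\le C'h\,w(y)\,\mathbf 1\{x_i<y_i<x_i+2h\}$$

for a constant $C'$. Since $u_h(x+he_i)=u_h(x)$ and $u_h+Su_h$ is increasing,

$$Su(x+he_i)\ge Su_h(x+he_i)\ge Su_h(x)\ge Su(x)-o(h).$$

The last inequality follows from (A1) and dominated convergence. A continuous function whose lower right derivative is everywhere nonnegative is increasing. Hence $Su$ is increasing in coordinate $i$ on $\Omega$, and by continuity on $X$. □

**Proof of Proposition 6.** (a) P is regular, so by Proposition 4(c) we must check boundary matching. There are polynomially many pairs $(\alpha,\mathbf a)$. For each pair, (3) reduces to one linear inequality in $\mathbf q$, the one for $r_0$. By Farkas' lemma, (4) holds on $U_\alpha$ exactly when its right side minus its left side equals $\sum_{\alpha'}y_{\alpha'}\ell_{\alpha'}$ for some multipliers with $y_{\alpha'}\ge0$ for $\alpha'\ne\alpha$. These conditions form a linear feasibility problem in $(\mathbf q,y)$ of polynomial size.

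(b) Take a graph with vertices $1,\dots,n$ and edge set $\mathcal E$, and an integer $k\ge1$. Deciding whether the graph has an independent set of more than $k$ vertices is NP-complete (Karp 1972).

Create an absorbing state, and a pair of states $s_j<t_j$ for each $j$ that is a vertex, an edge, or the symbol 0. There are no other order relations. The transitions are as follows.

- The states of each vertex move to the absorbing state.
- For an edge $e=\{i,j\}$, state $t_e$ moves to $t_i$ or $t_j$ with equal probabilities. In $s_e$, the decision maker chooses between even lotteries on $\{s_i,t_j\}$ and on $\{t_i,s_j\}$.
- From $s_0$, put weight $2/\delta$ on each edge state $s_e$, weight 1 on each vertex state $t_i$, and weight $k$ on each vertex state $s_i$.
- In $t_0$, the decision maker chooses a vertex $j$. Put weight $2/\delta$ on each edge state $t_e$, weight $k$ on $t_j$, weight 1 on $s_j$, and weight $k+1$ on each other vertex state $s_i$.

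In the last two cases, the probabilities are the weights divided by their common total $R=2|\mathcal E|/\delta+n+kn$.

As $r$ ranges over $U$, the gaps $\rho_j=r(t_j)-r(s_j)$ range over all nonnegative values. The gap in $v^*$ is $\rho_i$ at a vertex and $\rho_e+\frac\delta2\min\{\rho_i,\rho_j\}$ at an edge. At the remaining pair,

$$v^*(t_0)-v^*(s_0)=\rho_0+\frac2R\sum_{e\in\mathcal E}\rho_e+\frac\delta RF(\rho),$$

where

$$F(\rho)=\sum_{\{i,j\}\in\mathcal E}\min\{\rho_i,\rho_j\}-\sum_{i=1}^n\rho_i+k\max_{1\le i\le n}\rho_i.$$

So monotonicity is inherited at $\delta$ if and only if $F\ge0$ on nonnegative vectors. We have $F(\rho)=\int_0^\infty F(\mathbf 1\{\rho>t\})\,dt$. The condition therefore says that $|Y|-e(Y)\le k$ for every vertex set $Y$, where $e(Y)$ counts the edges inside $Y$. Deleting one endpoint of each such edge leaves an independent set. Hence the maximum of $|Y|-e(Y)$ is the size of a largest independent set, and the reduction is complete. □

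## ENDNOTES

1. If $X$ is compact, or if $X$ is countable and rewards are bounded, we may take $w=\kappa=1$. Every $\delta\in(0,1)$ is then admissible. Smith and McCardle's sufficient conditions require neither compact action sets nor stationarity; we use both in obtaining converses.

2. For these rewards, $T_ru$ is continuous because $A$ is compact. For each $\eta>0$ we have $|u|\le\eta w+C_\eta$, and so $|Mu|\le\eta\kappa w+C_\eta$. Thus $T_ru/w$ vanishes at infinity.
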